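\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbf{R}}
\DeclareMathOperator{\re}{Re}
\journal{}

\begin{document}
\begin{frontmatter}

\title{A short proof of an LMI stability criterion for stochastic delayed Lotka-Volterra models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kiss and Gyurkovics gave an LMI criterion for the almost sure global asymptotic stability of a positive equilibrium of a stochastic Lotka-Volterra system. The system has bounded discrete and distributed delays, the derivatives of the discrete delays are bounded above by a constant less than one, and the noise vanishes at the equilibrium. We prove the criterion, with one misprinted index corrected, without a Lyapunov-Krasovskii functional or a stochastic stability theorem. The distributed delays are handled by two inequalities for a single exponential function. An example shows that the correction is necessary.
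\end{abstract}

\end{frontmatter}

\section{Introduction}

Lotka-Volterra equations with delays and environmental noise are standard models of interacting populations (see e.g. \cite{MaoBook,MYZ}). We consider the $n$-species model of \cite{KG},
\begin{align}
du_i(t)=u_i(t)\Big\{\Big[&\rho_i-\sum_{j=1}^n a_{ij}u_j(t)-\sum_{j=1}^n a^d_{ij}u_j(t-\tau_{ij}(t))\nonumber\\
&-\sum_{j=1}^n a^D_{ij}\int_0^{h_{ij}}e^{-\alpha_{ij}\theta}u_j(t-\theta)\,d\theta\Big]dt\nonumber\\
&+\sum_{j=1}^n\sigma_{ij}(u_j(t)-u_j^*)\,dw_i(t)\Big\},\qquad i=1,\dots,n. \label{model}
\end{align}
Here $w$ is an $n$-dimensional Brownian motion, $\rho_i>0$ and $\alpha_{ij}\ge0$. The interaction coefficients and the entries of $\sigma=(\sigma_{ij})$ are arbitrary real numbers. The discrete delays are differentiable, and
\begin{equation}\label{delay}
0<\tau_{ij}(t)\le h_{ij},\qquad \dot\tau_{ij}(t)\le\mu_{ij}<1
\end{equation}
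with constants $h_{ij},\mu_{ij}$. We assume that $u^*\in\R^n_+=(0,\infty)^n$ is an equilibrium, that is,
\[
\rho_i=\sum_{j=1}^n(a_{ij}+a^d_{ij}+\beta_{ij}a^D_{ij})u_j^*,\qquad
\beta_{ij}=\int_0^{h_{ij}}e^{-\alpha_{ij}\theta}d\theta .
\]
The initial function is any $\varphi_0\in C([-\overline h,0],\R^n_+)$, where $\overline h=\max_{i,j}h_{ij}$.

\emph{We show by a direct argument that the linear matrix inequality (LMI) of \cite[Theorem 2]{KG}, with a misprint corrected (see Remark \ref{rem:same}), implies that
\begin{itemize}
\item the solution exists for all time and stays positive, almost surely;
\item $u^*$ is stable in probability and attracts the solution almost surely.
\end{itemize}}

The proof in \cite{KG}, which is the only earlier one we know, constructs a four-part Lyapunov-Krasovskii functional, differentiates it by a functional It\^o formula, and concludes by appeal to the stability theory of \cite{MaoBook,Mao02}. Here the ordinary It\^o formula is applied only to Volterra's classical function (see \cite{Goh}). For the other terms of the LMI we need just a lower bound on their time integrals. For the distributed delays, this bound can be checked on exponentials.

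The tools are known. Establishing the positivity of a memory term through its Fourier transform is classical for Volterra equations \cite{Halanay,Staffans}. Our lower bounds are integral quadratic constraints in the sense of \cite{MR}. The closest work in method is \cite{PS}, which combines such constraints with a storage function for deterministic nonlinear delay systems. The martingale argument at the end is the one underlying LaSalle-type theorems such as \cite{Mao02}. Our contribution is to read the LMI of \cite{KG} in this way, which gives a short and complete proof.

\section{Main results}

Put $x(t)=u(t)-u^*$ and, for $i,j=1,\dots,n$,
\begin{equation}\label{signals}
\begin{gathered}
y_{ij}(t)=x_j(t-\tau_{ij}(t)),\qquad
v_{ij}(t)=\int_0^{h_{ij}}e^{-\alpha_{ij}\theta}x_j(t-\theta)\,d\theta,\\
z_{ij}(t)=\int_0^{h_{ij}}\Big(1-\frac{\theta}{h_{ij}}\Big)e^{-\alpha_{ij}\theta}x_j(t-\theta)\,d\theta .
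\end{gathered}
\end{equation}
Then \eqref{model} reads
\begin{equation}\label{shifted}
du_i=u_i\Big\{-\sum_{j}(a_{ij}x_j+a^d_{ij}y_{ij}+a^D_{ij}v_{ij})\,dt+(\sigma x)_i\,dw_i\Big\}.
\end{equation}
To state the LMI, regard $\xi=(x,y,v,z)\in\R^{n+3n^2}$ as a free variable and, given weights $p_i$, define the quadratic forms
\begin{align*}
F&=-\sum_{i,j}p_ix_i(a_{ij}x_j+a^d_{ij}y_{ij}+a^D_{ij}v_{ij})+\frac12\sum_i p_iu_i^*(\sigma x)_i^2,\\
Q_{ij}&=x_j^2-(1-\mu_{ij})y_{ij}^2,\\
R_{ij}&=h_{ij}x_j^2-\frac{v_{ij}^2+3(2z_{ij}-v_{ij})^2}{h_{ij}}-4\alpha_{ij}z_{ij}^2,\\
S_{ij}&=2x_jz_{ij}-\frac{v_{ij}^2}{h_{ij}}-2\alpha_{ij}z_{ij}^2 .
\end{align*}

\begin{thm}[Kiss and Gyurkovics]\label{thm:main}
Let \eqref{delay} hold. Suppose that for some positive numbers $p_i,q_{ij},r_{ij},s_{ij}$ the quadratic form
\begin{equation}\label{LMI}
\Sigma=F+\sum_{i,j}(q_{ij}Q_{ij}+r_{ij}R_{ij}+s_{ij}S_{ij})
\end{equation}
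is negative definite. Then for every $\varphi_0\in C([-\overline h,0],\R^n_+)$ system \eqref{model} has a unique global positive solution, and $u(t)\to u^*$ almost surely as $t\to\infty$. Moreover, for each $\delta>0$,
\[
\mathbb P\Big(\sup_{t\ge0}|u(t)-u^*|>\delta\Big)\to0
\quad\text{as}\quad m:=\max_{[-\overline h,0]}|\varphi_0-u^*|\to0 .
\]
\end{thm}

\noindent\textbf{Proof.}
\emph{Step 1: the delay terms.} Fix $i,j$ and omit the indices, so that $x$ stands for $x_j$. We claim that for every $T\ge0$ and every continuous $x$ on $[-h,T]$ with $|x|\le m$ on $[-h,0]$, the functions \eqref{signals} satisfy
\begin{equation}\label{IQC}
\int_0^TQ\,dt\ge-hm^2,\qquad \int_0^TR\,dt\ge-h^2m^2,\qquad \int_0^TS\,dt\ge-h^2m^2 .
\end{equation}
The nonnegative function $t\mapsto\int_{-h}^{t-\tau(t)}x^2$ has derivative at least $(1-\mu)y^2$. Hence $(1-\mu)\int_0^Ty^2\le\int_{-h}^Tx^2$, which gives the first bound.

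For the other two, set $x=0$ outside $[-h,T]$ and define $v,z$ on $\R$ by \eqref{signals}. Their values on $[0,T]$ do not change. Both $R$ and $S$ are nonpositive where $x=0$. Both are at most $hm^2$ on $[-h,0]$, where $|z|\le hm/2$. So it suffices to show that $\int_\R R\ge0$ and $\int_\R S\ge0$.

As $v$ and $z$ are convolutions, their Fourier transforms at frequency $\omega$ are $b\hat x$ and $c\hat x$, where
\[
b=\int_0^hf\,d\theta,\qquad c=\int_0^h\Big(1-\frac\theta h\Big)f\,d\theta,\qquad
f(\theta)=e^{-(\alpha+\mathrm i\omega)\theta}.
\]
By Plancherel's theorem, we need only check that
\begin{equation}\label{scalar}
\frac{|b|^2+3|2c-b|^2}{h}+4\alpha|c|^2\le h,\qquad
\frac{|b|^2}{h}+2\alpha|c|^2\le2\re c .
\end{equation}
The functions $1$ and $1-2\theta/h$ are orthogonal on $[0,h]$, with squared norms $h$ and $h/3$. By Bessel's inequality, the first fraction in \eqref{scalar} is at most $\int_0^h|f|^2$. By the Cauchy-Schwarz inequality, $2|c|^2\le\int_0^h(h-\theta)|f|^2$. The first inequality in \eqref{scalar} follows, since
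\[
\int_0^h\big(1+2\alpha(h-\theta)\big)e^{-2\alpha\theta}d\theta
=\Big[-(h-\theta)e^{-2\alpha\theta}\Big]_0^h=h .
\]
For the second, let $Y(\theta)=\int_0^\theta f$. Then $Y(h)=b$, the mean of $Y$ over $[0,h]$ is $c$, and $Y'=1-(\alpha+\mathrm i\omega)Y$. Averaging $(|Y|^2)'=2\re Y-2\alpha|Y|^2$ over $[0,h]$ gives
\[
\frac{|b|^2}{h}=2\re c-\frac{2\alpha}{h}\int_0^h|Y|^2d\theta\le2\re c-2\alpha|c|^2 .
\]
This proves \eqref{IQC}.

\emph{Step 2: global existence and stability.} Let
\[
V(u)=\sum_ip_i\Big(u_i-u_i^*-u_i^*\ln\frac{u_i}{u_i^*}\Big),\qquad u\in\R^n_+ .
\]
This function is nonnegative, vanishes only at $u^*$, and has compact sublevel sets in $\R_+^n$. In the variables $\ln u_i$, the coefficients of \eqref{model} are bounded and Lipschitz on bounded sets of histories, uniformly in $t$. Such an equation has a unique solution up to its explosion time \cite[Section 5.2]{MaoBook}. Thus \eqref{model} has a unique positive solution up to $t_\infty=\lim_{L\to\infty}t_L$, where $t_L$ is the first time $t\ge0$ at which $V(u(t))\ge L$ (infinite if there is none).

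For $t<t_\infty$, It\^o's formula and \eqref{shifted} give
\begin{equation}\label{ito}
V(u(t))=V(u(0))+\int_0^tF(\xi(\eta))\,d\eta+M(t),
\end{equation}
where $M(t)=\sum_i\int_0^tp_ix_i(\sigma x)_i\,dw_i$. Choose $\varepsilon>0$ with $\Sigma(\xi)\le-\varepsilon|\xi|^2$. Expressing $F$ from \eqref{LMI} and applying \eqref{IQC} to each sample path, we get
\begin{equation}\label{key}
V(u(t))+\varepsilon\int_0^t|\xi(\eta)|^2d\eta\le K+M(t),\qquad t<t_\infty,
\end{equation}
with the constant
\[
K=V(\varphi_0(0))+m^2\sum_{i,j}\big(q_{ij}h_{ij}+(r_{ij}+s_{ij})h_{ij}^2\big).
\]
The integrands of $M$ are bounded up to $t_L$, so $\mathbb EM(t\wedge t_L)=0$. Hence $L\,\mathbb P(t_L\le t)\le\mathbb EV(u(t\wedge t_L))\le K$ for all $t$, and
\[
\mathbb P(t_L<\infty)\le K/L\qquad\text{for all }L>0 .
\]
Letting $L\to\infty$ shows that $t_\infty=\infty$ almost surely. Taking instead $L=\inf\{V(u):|u-u^*|\ge\delta\}>0$ proves the last assertion of the theorem, because $K\to0$ as $m\to0$.

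\emph{Step 3: convergence.} By \eqref{key}, the local martingale $K+M$ is nonnegative. It is therefore a nonnegative supermartingale and has a finite limit almost surely. Fix a path on which it does. Then \eqref{key} gives $\int_0^\infty|\xi|^2<\infty$. Since $F$ is a quadratic form in $\xi$, the integral in \eqref{ito} converges, and so $V(u(t))$ has a limit. This limit is zero, because $\int_0^\infty|x|^2<\infty$ forces $\liminf_{t\to\infty}|x(t)|=0$. Hence $u(t)\to u^*$. \hfill$\square$

\begin{rem}\label{rem:same}
To identify \eqref{LMI} with the block matrix LMI (12)--(17) of \cite{KG}, note that $h_{ij},\mu_{ij},y,v,z$ are called $\overline\tau_{ij},\overline\tau^d_{ij},x^d,x^D,z^D$ there. The matrices of that paper act on the vector
\[
\tilde\xi=\big(x,\ (y_{ij}-x_j),\ (v_{ij}-\beta_{ij}x_j),\ z\big),
\]
which is an invertible linear transform of $\xi$. In its notation,
\[
e_1\tilde\xi=x,\qquad (e_2+e_5)\tilde\xi=y,\qquad (e_3+\mathcal Be_5)\tilde\xi=v,\qquad e_4\tilde\xi=z .
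\]
So the quadratic forms of $\Sigma_1,\Sigma_2,\Sigma_3,\Sigma_4$ are $F$, $\sum q_{ij}Q_{ij}$, $\sum r_{ij}R_{ij}$ and $\sum s_{ij}S_{ij}$, respectively, with
\[
\Sigma_4=e_1^T\mathcal S_1e_4+e_4^T\mathcal S_1^Te_1
-(e_3+\mathcal Be_5)^T\mathcal S_{2\overline\tau}(e_3+\mathcal Be_5)-2e_4^T\mathcal A_\alpha\mathcal Se_4 .
\]
This is the matrix that the proof in \cite{KG} derives, in its formula (26). Formula (16) of the arXiv version omits the transpose on $\mathcal S_1$, which the dimensions require, and has $e_2$ in place of $e_3$. Example 2 shows that the statement with $e_2$ is false.
\end{rem}

\begin{rem}
The Bessel and Cauchy-Schwarz estimates in Step 1 are scalar counterparts of the Wirtinger and Jensen inequalities used in \cite{KG}; for the link between the Wirtinger and Bessel inequalities see \cite{SG}. Here they are applied to one exponential and its primitive, and no functional of the history has to be found or differentiated. The single estimate \eqref{key} then yields existence, stability and convergence. In particular, we do not use \cite[Theorem 1]{KG}, a separate existence result under sign conditions on $\sigma$.
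\end{rem}

\section{Numerical examples}

Both examples have $n=1$, $\alpha=\mu=0$ and $\tau(t)\equiv h$, and can be checked by hand.

\medskip\noindent
\textbf{Example 1.} Let $h=1$, $a=4$, $a^d=0$, $a^D=5$, $\rho=9$ and $\sigma=1$, so that $u^*=1$. With $p=r=s=1$ and $q=1/4$,
\[
\Sigma=-\tfrac16x^2-\tfrac14y^2-2(v+x)^2-3\big(2z-v-\tfrac16x\big)^2 .
\]
Thus Theorem \ref{thm:main} applies, although the delayed feedback is stronger than the instantaneous one.

\medskip\noindent
\textbf{Example 2.} Let $h=1/4$, $a=a^D=\sigma=0$, $a^d=2$ and $\rho=8$, so that $u^*=4$ and $\beta=1/4$. Writing $e_2$ for $e_3$ in $\Sigma_4$ replaces $v$ by $y-\frac34x$ in $S$. With $p=q=r=s=1$, the form \eqref{LMI} then becomes
\[
-\tfrac7{60}x^2-5\big(y-\tfrac25x\big)^2-12\big(z-\tfrac1{12}x\big)^2-4(2v-3z)^2 ,
\]
so the misprinted LMI is feasible. However, the substitution $g(t)=\frac14u(t/4)-1$ turns \eqref{model} into Wright's equation
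\[
\dot g(t)=-\gamma\,g(t-1)(1+g(t))
\]
with $\gamma=2$. For every $\gamma>\pi/2$ this equation has a nonconstant periodic solution with $g>-1$ \cite{Jones}. Hence $u^*$ does not attract all positive solutions, and the correction in Remark \ref{rem:same} is necessary.

\end{document}
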